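# Dimension and Query Limits of Optimistic Dynamic Regret with Locally Accurate Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the prediction error in optimistic dynamic regret bounds can be localized. Existing bounds for a general predicted loss replace the number of rounds $T$ by a term that charges the worst gradient error over the whole feasible set. However, a predictor may be reliable only near good strategies. We charge its error along the reference sequence alone, and show that the minimax regret then depends on the dimension $d$ and on how often the predictor can be queried. Suppose that losses and predictions are smooth and convex, the reference sequence has path length at most $P$ and no prediction error, and $T\geqslant(1+P)d^3$. With unlimited queries, the minimax regret is $\Theta(d^{1/3}(1+P))$, which is free of $T$. If the total number of queries is subexponential in $d$, it is $\widetilde\Theta(d+d^{2/5}T^{1/5}P^{4/5})$, and one query per round attains this rate. We determine both rates for every horizon and every error budget.

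## 1 Introduction

We consider Online Convex Optimization with a predicted loss. Let $C\subset\mathbb R^d$ be closed and convex with diameter $1$. In round $t$, the player may query the value and gradient of a predicted loss $\widehat\varphi_t$ at up to $q$ adaptively chosen points of $\mathbb R^d$. The player then chooses $x_t\in C$, and the true loss $\varphi_t$ is revealed. Both functions are convex on $\mathbb R^d$, $\nabla\widehat\varphi_t$ is $1$-Lipschitz, and $\nabla\varphi_t$ is $L$-Lipschitz with $L\geqslant1$. The two unit constants only fix the scale. Performance is measured by the dynamic regret (Zinkevich, 2003) against reference strategies $z_t\in C$,

$$\operatorname{regret}(z_1,\dots,z_T)=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z_t).$$

Known bounds are expressed through the path length and the variation term,

$$P_T=\sum_{t=2}^T\|z_t-z_{t-1}\|,\qquad V_T=\sum_{t=1}^T\sup_{x\in C}\|\nabla\varphi_t(x)-\nabla\widehat\varphi_t(x)\|^2 .$$

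Without predictions, Zhang et al. (2018) obtain the optimal rate $\sqrt{(1+P_T)T}$ for Lipschitz losses. For the prediction $\widehat\varphi_t=\varphi_{t-1}$ of Chiang et al. (2012), P. Zhao et al. (2024) and Yu and Zhao (2026) obtain $\sqrt{(1+P_T)(1+P_T+V_T)}$. Jacobsen and Cutkosky (2022) use general predicted losses in an implicit step. Meng and Liu (2022) allow an arbitrary smooth convex prediction and query it $O(\log T)$ times per round. Their aim is to remove $T$ from the bound entirely, using $V_T$ and a term that measures the movement of the iterates.

The natural improvement of $V_T$ is the *local variation term*

$$U_T=\sum_{t=1}^T\|\nabla\varphi_t(z_t)-\nabla\widehat\varphi_t(z_t)\|^2\leqslant V_T,$$

which can vanish while $V_T$ grows linearly. For two particular predictions, localizing the error is known to be essentially free: $\widehat\varphi_t=\varphi_{t-1}$ (Yan et al., 2024; Y. Zhao et al., 2026) and $\widehat\varphi_t=0$ (Gao et al., 2026). We determine its cost for the arbitrary predictions of Meng and Liu. Our contributions are the following.

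- We show that $U_T$ can replace $T$ in every finite dimension if exponentially many queries are allowed. The bound is optimal up to an absolute constant.
- We prove a much larger lower bound for players with subexponentially many queries. We match it, up to a logarithmic factor, with one query per round.

Specifically, for $L=1$, $U_T=0$, $P_T\leqslant P$ and $N=1+P$, the minimax regret has the following order.

| Horizon | $q\geqslant 2(9T)^d$ | $1\leqslant q\leqslant \mathrm e^{d/256}/(100T^2)$ |
|---|---|---|
| $N\leqslant T\leqslant Nd$ | $T^{1/3}N^{2/3}$ | $T^{1/3}N^{2/3}$ |
| $Nd\leqslant T\leqslant Nd^3$ | $d^{1/3}N$ | $T^{1/3}N^{2/3}$ |
| $Nd^3\leqslant T$ | $d^{1/3}N$ | $d\ln(\mathrm e+T/d^3)+d^{2/5}T^{1/5}P^{4/5}$ |

Only the last term of the last entry has a gap, of a factor $\ln^2(2T)$. For example, take $P=1$ and let $d$ be a sufficiently large multiple of $\ln T$. Polynomially many queries then leave regret $\Omega(T^{1/5})$, whereas unlimited queries give $O(\ln^{1/3}T)$. Theorem 3 is the general statement.

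Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Proofs are in the appendices.

## 2 Optimistic Algorithms

This section collects the facts shared by our algorithms. Write

$$F_t=\nabla\widehat\varphi_t,\quad x_t^*=\nabla\varphi_t(x_t),\quad e_t=\|x_t^*-F_t(z_t)\|,\quad W_T=\sum_{t=1}^Te_t^2,\quad N_T=1+P_T .$$

Our algorithms are deterministic and use $\varphi_t$ only through $x_t^*$.

### 2.1 Optimistic Greedy Projection

Let $\Pi_C$ denote projection onto $C$. Given hints $\widehat x_t^*$ and $\widetilde x_1\in C$, Optimistic Greedy Projection (OGP) is

$$x_t=\Pi_C(\widetilde x_t-\eta\widehat x_t^*),\qquad \widetilde x_{t+1}=\Pi_C(\widetilde x_t-\eta x_t^*).$$

**Lemma 1** (Meng and Liu, 2022, Lemma 1, applied to linear losses). *Let $M_T=\sum_t\|x_t^*-\widehat x_t^*\|^2$. For arbitrary hints, OGP satisfies*

$$\sum_t\langle x_t^*,x_t-z_t\rangle\leqslant \frac{N_T}\eta+\frac\eta2 M_T.$$

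### 2.2 Consequences of Smoothness

**Lemma 2.** *For every $\lambda\geqslant L$ and $y\in C$,*

$$\operatorname{regret}(z_1,\dots,z_T)\leqslant\sum_t\langle x_t^*,x_t-z_t\rangle-\frac{W_T}{4\lambda}+\frac{U_T}{2\lambda},\tag{1}$$

$$\langle F_t(y)-x_t^*,\,y-z_t\rangle\geqslant\|F_t(y)-F_t(z_t)\|^2-e_t\|y-z_t\|.\tag{2}$$

**Remark.** Inequality (1) keeps the negative Bregman term, as in Yan et al. (2024). Inequality (2) says that a wrong hint $F_t(y)$ gives an approximate cutting plane between $y$ and $z_t$. The difficulty is that its error is linear in $e_t$, while (1) pays only for $e_t^2$.

## 3 Dynamic Regret with Many Queries

In this section, we keep OGP and construct hints whose error bound does not contain $T$. There are three steps.

### Step 1: An expert for each cell

Let $K\subset C$ be closed and convex with diameter at most $\delta$, and let $s>0$. The expert of $K$ holds a point $y_t\in K$ and proposes the hint $F_t(y_t)$. Put $u_t=F_t(y_t)-x_t^*$. If $\|u_t\|>s$, the expert *misses* and moves to $y_{t+1}=\Pi_K(y_t-u_t)$. Otherwise it stays. This is a conservative form of the GLM-tron update (Kakade et al., 2011).

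**Lemma 3.** *Suppose $z_t\in K$ throughout an interval $I$. Let $P_I,W_I$ be the restrictions of $P_T,W_T$ to $I$, and let $b_I(s)=\#\{t\in I:e_t>s/4\}$. The number $m_I$ of misses in $I$ satisfies*

$$s^2m_I\lesssim s^2b_I(s)+\delta^2+\delta P_I+\delta^2W_I/s^2 .$$

*If $K=C$ and $s\leqslant1$, then also $\sum_{t:\|u_t\|>s}\|u_t\|^2\lesssim N_T+W_T/s^2$.*

### Step 2: A vote among the cells

For $\delta\leqslant1$, take a $\delta/4$-net of $C$ with $n_\delta\leqslant(9/\delta)^d$ points. The cells are the intersections of $C$ with the balls of radius $\delta/2$ around these points. Run one expert per cell, with equal initial weights.

The vote outputs a proposal that has more than half of the total weight within distance $2s$. If there is none, it outputs any proposal. The vote *errs* if its output is farther than $3s$ from $x_t^*$. Weights change only after an error. Each expert that missed has its weight halved, and then every expert receives $1/(8n_\delta)$ of the previous total weight.

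**Lemma 4.** *From any starting round up to round $T$, the number $E$ of errors satisfies*

$$s^2E\lesssim s^2b_{[1,T]}(s)+\delta N_T+\frac{\delta^2W_T}{s^2}+\frac{s^2}{\delta}N_T\,d\ln\frac9\delta .$$

**Remark.** The weights follow the shifting version of Weighted Majority (Littlestone and Warmuth, 1994). The output is a metric median of the kind used by Hsu and Sabato (2016).

### Step 3: Combination of the scales

We select a scale by the rule of Lepski (1991). The cells shrink faster than the thresholds but more slowly than their squares. This makes the last two terms of Lemma 4 summable together.

> **Algorithm 1: Multiscale hints, with parameter $s_0\in(0,1]$**
>
> 1. Set $s_k=4^{-k}s_0$ and $\delta_k=8^{-k}$. Level $0$ is the expert of $C$ with threshold $s_0$. Level $k\geqslant1$ is the vote with parameters $(s_k,\delta_k)$, started in round $8^k$.
> 2. In each round, collect the outputs $a^0,a^1,\dots$ of the active levels.
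> 3. Find the largest active $k$ such that $\|a^i-a^{i-1}\|\leqslant15s_i$ for all $1\leqslant i\leqslant k$, and output $\widehat x_t^*=a^k$.
> 4. Send $x_t^*$ to all active levels.

**Lemma 5.** *Algorithm 1 makes at most $2(9t)^d$ queries in round $t$, and*

$$M_T\lesssim N_T+W_T/s_0^2+s_0^2N_Td.$$

*Level $0$ alone makes one query per round and satisfies the same bound with $T$ in place of $N_Td$.*

**Theorem 1.** *Fix $\lambda\geqslant L$.*

*(a) There are $s_0,\eta$, depending only on $\lambda$ and $d$, such that OGP with Algorithm 1 satisfies, for every $T$ and every reference sequence,*

$$\operatorname{regret}(z_1,\dots,z_T)\lesssim U_T/\lambda+\big(\lambda+(\lambda d)^{1/3}\big)(1+P_T).$$

*(b) Given $T$ and $N=1+P$, OGP with level $0$ alone can be tuned so that, whenever $P_T\leqslant P$,*

$$\operatorname{regret}(z_1,\dots,z_T)\lesssim U_T/\lambda+\lambda N+(\lambda T)^{1/3}N^{2/3}.$$

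## 4 Dynamic Regret with One Query

Theorem 1(b) does not benefit from finite dimension. In this section, we improve it for long horizons without making more queries.

### Step 1: A one-sided penalty

Second-order methods such as MetaGrad (van Erven and Koolen, 2016) pay the square of a linear error. Inequality (2) bounds that error from one side only. Under a log-concave distribution, one side is enough.

**Lemma 6.** *If $Y$ is a log-concave real random variable with mean zero, then $\mathbb E\exp(Y-500Y_+^2)\leqslant1$.*

### Step 2: Log-concave weights on paths

We represent a path as $\zeta_t=A_t\theta\in\mathbb R^d$, where $\theta$ is a finite-dimensional parameter and the $A_t$ are linear. Call a positive density $\pi$ *admissible* if there is a matrix $J\succ0$ such that

$$-\ln\pi(\theta)-\tfrac12\langle\theta,J\theta\rangle\ \text{ is convex},\qquad 0\prec A_tJ^{-1}A_t^\top\preceq2I\quad\text{for all }t.$$

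> **Algorithm 2: One-sided exponential weights, with prior $\pi$ and step size $\eta$**
>
> Set $\widetilde w_1=\pi$. In round $t$:
>
> 1. Let $\Lambda_t(g)=\ln\mathbb E_{\widetilde w_t}\mathrm e^{\langle g,\zeta_t\rangle}$, with convex conjugate $\Lambda_t^\star$.
> 2. Query $\widehat x_t^*=F_t(y_t)$ at $y_t=\Pi_C(\mathbb E_{\widetilde w_t}\zeta_t)$.
> 3. Play $x_t=\arg\min_{x\in C}\{\eta\langle\widehat x_t^*,x\rangle+\Lambda_t^\star(x)\}$.
> 4. With $g_t=\nabla\Lambda_t^\star(x_t)$, set $w_t=\widetilde w_t\exp(\langle g_t,\zeta_t\rangle-\Lambda_t(g_t))$.
> 5. With $Y_t=\eta\langle\widehat x_t^*-x_t^*,\zeta_t-x_t\rangle$, set $\widetilde w_{t+1}\propto w_t\exp(Y_t-500(Y_t)_+^2)$.

**Lemma 7.** *Let $\pi$ be admissible and $\eta\leqslant1/40$. Let $Q$ be a distribution of $\theta$ such that $\mathbb E_Q\zeta_t=z_t$ and $\mathbb E_Q\langle v,\zeta_t-z_t\rangle^4\leqslant\mu$ for all $t$ and all unit vectors $v$. Then Algorithm 2 satisfies*

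$$\sum_t\langle x_t^*,x_t-z_t\rangle\leqslant\frac{\mathrm{KL}(Q\|\pi)}{\eta}+1500\,\eta\big((8+2\sqrt\mu)W_T+\mu T\big).$$

**Remark.** Playing the mean of continuous exponential weights follows van der Hoeven et al. (2018). Paes Leme et al. (2022) use log-concave densities to withstand corrupted cuts in contextual search. The special feature of Lemma 7 is that the spread of $Q$ costs only its *fourth* moment per round.

### Step 3: Choice of the prior

Mixing in a fresh prior, the usual way to track a moving reference, would destroy log-concavity. We instead attach an independent vector with exponential tails to each dyadic time interval, and let $\zeta_t$ be the sum over the intervals containing $t$. This borrows from tree aggregation (Dwork et al., 2010) and Laplace wavelet priors (Agapiou et al., 2021).

**Theorem 2.** *Fix $T$, $P$ and $\lambda\geqslant L$, and suppose $\tau=T/\lambda^2>(1+P)d^3$. There are $\pi$ and $\eta$ such that, whenever $P_T\leqslant P$, Algorithm 2 satisfies*

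$$\operatorname{regret}(z_1,\dots,z_T)\lesssim\frac{U_T}\lambda+\lambda\Big(d\ln\big(\mathrm e+\tau/d^3\big)+d^{2/5}\tau^{1/5}P^{4/5}\ln^2(2T)\Big).$$

## 5 Minimax Dynamic Regret

In this section, we prove matching lower bounds. Let $C$ be the Euclidean ball of diameter $1$. Fix $U\geqslant0$ and $0\leqslant P\leqslant T-1$, and put $N=1+P$.

Let $\mathcal R_q$ be the infimum, over randomized players with $q$ queries per round, of the worst-case expected regret. The worst case is over losses, predictions and reference sequences fixed in advance with $P_T\leqslant P$ and $U_T\leqslant U$. The player knows all parameters. With $\tau=T/\lambda^2$, define

$$\Gamma_\infty(\lambda)=N+N^{2/3}\big(\min\{T,Nd\}/\lambda^2\big)^{1/3},$$

$$\Gamma_1(\lambda)=N+\min\Big\{N^{2/3}\tau^{1/3},\ d\ln(\mathrm e+\tau/d^3)+d^{2/5}\tau^{1/5}P^{4/5}\Big\},$$

$$\Phi_i=\min_{\lambda\geqslant L}\big\{U/\lambda+\lambda\Gamma_i(\lambda)\big\},\qquad i\in\{1,\infty\}.$$

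**Theorem 3.**

*(a) If $q\geqslant2(9T)^d$, then $\mathcal R_q\asymp\Phi_\infty$. The lower bound holds even if all predictions are fully known in advance.*

*(b) If $q\geqslant1$ and $d\geqslant256\ln(100qT^2)$, then*

$$\Phi_1\lesssim\mathcal R_q\leqslant\mathcal R_1\lesssim\Phi_1\ln^2(2T).$$

*The logarithmic factor can be dropped if $P=0$ or $T\leqslant Nd^3$.*

The lower bounds take three steps.

### Step 1: Reduction to linear losses

We work on the ball of radius $2$ and split coordinates as $x=(p,v)$. A *$(\lambda,S)$-instance* is a random choice of linear losses, $1$-smooth convex predictions and references $z_t=(p_t,v_t)$ such that:

- $P_T\leqslant4P$ and $\|v_t\|=1$;
- $\nabla\widehat\varphi_t(z_t)-\nabla\varphi_t(z_t)=(0,\epsilon_tv_t)$, for deterministic $\epsilon_t\in[0,1]$ with $\sum_t\epsilon_t^2\leqslant\lambda S$;
- every player under consideration has expected regret at least $0.6S$.

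The error is radial in $v$. A rotation-invariant term added to the loss can therefore cancel it without revealing $v_t$.

**Lemma 8.** *For $i\in\{1,\infty\}$ there is $\lambda\geqslant L$ such that $\Phi_i\leqslant2\lambda\Gamma_i(\lambda)$ and $\mathcal R_q\gtrsim\lambda N$. For this $\lambda$, every $(\lambda,S)$-instance gives $\mathcal R_q\gtrsim\min\{S,\lambda\Gamma_i(\lambda)\}$.*

### Step 2: Predictions that fit every future

We give each of $2^k$ sign sequences its own reference point. A single smooth convex prediction announces, at each of these points, the next sign of that sequence. Knowing the prediction then says nothing about which sequence occurs.

**Lemma 9.** *Let $\lambda\geqslant1$ and $n=\min\{d,T/N\}\geqslant6\lambda^2$. There is a $(\lambda,S)$-instance with $S\gtrsim N(\lambda n)^{1/3}$ against players who know all predictions.*

### Step 3: Predictions that hide the future

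Against a player with few queries, the prediction can announce the true sign, provided that it does so only near one hidden direction.

**Lemma 10.** *Let $\lambda\geqslant1$ and $d\geqslant256\ln(100qT^2)$. Take integers $1\leqslant j\leqslant d/2$ and $B\geqslant1$, and radii $r_1,\dots,r_B\in(0,1]$ with $j^3\sum_lr_l^{-4}\leqslant T/\lambda^2$. Suppose that either*

*(i) all radii equal $r$ and $r(B-1)\leqslant P$, or*

*(ii) $r_l=2^{-l}$ for all $l$.*

*Then there is a $(\lambda,S)$-instance with $S\gtrsim\lambda jB$ against players with $q$ queries per round.*

**Remark.** For $\lambda=1$ and $j\asymp d$, a phase of radius $r$ yields regret of order $d$. It uses about $d^3/r^4$ rounds and only $O(r)$ path length, because the hidden direction never moves. Solving $Br=P$ and $Bd^3/r^4=T$ gives $Bd=d^{2/5}T^{1/5}P^{4/5}$. Repeating the static instance in $N$ blocks would give only logarithmic growth in $T$.

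## 6 Comparisons

For fixed $d$, Theorem 3(a) gives the rate $\sqrt{NU}+LN$. This has the form of the bounds of P. Zhao et al. (2024), with arbitrary smooth convex predictions and with the supremum over $C$ removed. It contains no factor depending on $T$, not even an iterated logarithm.

The local bounds of Gao et al. (2026) and Y. Zhao et al. (2026) are also essentially of this form, and they are dimension-free. Theorem 3 shows that this relies on their particular predictions. Take $P=1$, $U=0$, $q\leqslant\mathrm e^{d/512}$ and $T=\lfloor\mathrm e^{d/1024}/10\rfloor$ with $d$ large. Part (b) gives regret $\mathrm e^{\Omega(d)}$. Thus a horizon-free bound in $U_T$ needs either exponentially many queries or a constant exponential in $d$. This applies in particular to the ensemble of Meng and Liu (2022).

Bounds in $U_T$ do not supersede bounds in $V_T$, which remain preferable when predictions are accurate everywhere. They also require smooth true losses, an assumption that Meng and Liu deliberately avoid. Appendix K shows that it cannot be dropped here, even for $d=1$.

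## 7 Conclusions and Future Work

In this paper, we determined the cost of measuring prediction error only along the reference sequence. With enough queries, the horizon disappears from the minimax dynamic regret. With subexponentially many, a term $d^{2/5}T^{1/5}P^{4/5}$ remains, and one query per round is nearly optimal.

Three questions are left open: the factor $\ln^2(2T)$ in Theorem 2, the rate between the two regimes of Theorem 3, and a version of Algorithm 2 that needs no tuning. We have counted queries only and have not analyzed running time.

## A Proof of Lemma 2

An $L$-smooth convex function $f$ on $\mathbb R^d$ satisfies (Nesterov, 2018, Theorem 2.1.5)

$$f(x)-f(z)\leqslant\langle\nabla f(x),x-z\rangle-\frac1{2L}\|\nabla f(x)-\nabla f(z)\|^2 .$$

Apply this to $\varphi_t$ and use $\sum_t\|x_t^*-\nabla\varphi_t(z_t)\|^2\geqslant W_T/2-U_T$ to obtain (1).

Applying it to $\widehat\varphi_t$ in both orders gives $\langle F_t(y)-F_t(z_t),y-z_t\rangle\geqslant\|F_t(y)-F_t(z_t)\|^2$. The Cauchy–Schwarz inequality then gives (2). ∎

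## B Proofs of Lemmas 3 and 4

**Lemma 3.** Let $D_t=\|y_{t+1}-z_t\|^2-\|y_t-z_t\|^2$, which is zero unless the expert misses. Let $\mathcal A$ be the set of misses in $I$ with $\|u_t\|\geqslant4e_t$.

For $t\in\mathcal A$, we have $\|F_t(y_t)-F_t(z_t)\|\geqslant\frac34\|u_t\|$. By (2) and $\|u_t\|>s$,

$$D_t\leqslant\|u_t\|^2-2\langle u_t,y_t-z_t\rangle\leqslant-\tfrac18\|u_t\|^2+2\delta e_t\leqslant-\tfrac1{16}\|u_t\|^2+16\delta^2e_t^2/s^2 .$$

At any other miss, $s<\|u_t\|<4e_t$. That round is counted by $b_I(s)$, and

$$D_t\leqslant2\delta\|u_t\|\leqslant8\delta e_t\leqslant s^2+16\delta^2e_t^2/s^2.$$

Replacing $z_t$ by $z_{t+1}$ changes the squared distance by at most $2\delta\|z_{t+1}-z_t\|$. Summing over $I$ gives

$$\sum_{t\in\mathcal A}\|u_t\|^2\leqslant16\big(\delta^2+2\delta P_I+s^2b_I(s)+16\delta^2W_I/s^2\big).$$

The first claim follows from $m_I\leqslant|\mathcal A|+b_I(s)$. For the second, note that $s^2b_I(s)\leqslant16W_I$ and that the misses outside $\mathcal A$ contribute at most $16W_I$. ∎

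**Lemma 4.** Suppose the experts that do not miss hold more than half of the weight. Then each of their proposals qualifies as an output. Any qualifying output lies within $2s$ of one of these proposals, hence within $3s$ of $x_t^*$.

So at an error, at least half of the weight misses, and the total weight is multiplied by at most $3/4+1/8=7/8$. Moreover, each weight is always at least $1/(8n_\delta)$ of the total. If the vote errs $E_I$ times on an interval where some expert misses $m_I$ times, then $2^{-m_I}/(8n_\delta)\leqslant(7/8)^{E_I}$. Hence

$$E_I\leqslant6\big(m_I+\log_2(8n_\delta)\big).$$

Split time greedily into intervals on which $z_t$ stays within $\delta/4$ of its first value. There are at most $1+4P_T/\delta\leqslant4N_T/\delta$ of them, and on each the reference lies in one cell. Apply Lemma 3 to that cell and sum. ∎

## C Proof of Lemma 5

Round $t$ uses at most $1+\sum_{1\leqslant k\leqslant\log_8t}(9\cdot8^k)^d\leqslant2(9t)^d$ queries.

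In a given round, let $i$ be the first active level with $\|a^i-x_t^*\|>3s_i$. If there is none, let $i$ be the first inactive level.

- If $i=0$, then $\|\widehat x_t^*-a^0\|\leqslant15\sum_{l\geqslant1}s_l=5s_0$, so $\|\widehat x_t^*-x_t^*\|\leqslant3\|a^0-x_t^*\|$. By Lemma 3, these rounds contribute $O(N_T+W_T/s_0^2)$ to $M_T$.
- If $i\geqslant1$, the tests at levels $l<i$ succeed, since $3s_l+3s_{l-1}=15s_l$. Hence $\|\widehat x_t^*-x_t^*\|\leqslant3s_{i-1}+15\sum_{l\geqslant i}s_l=32s_i$.

If level $i$ is inactive, then $8^i>t$ and $s_i^2\leqslant t^{-4/3}$, so such rounds contribute $O(1)$. By Lemma 4, the remaining rounds contribute at most a constant times

$$\sum_{k\geqslant1}\Big(s_k^2b_{[1,T]}(s_k)+8^{-k}N_T+4^{-k}W_T/s_0^2+k2^{-k}s_0^2N_Td\Big).$$

The first terms sum to $\sum_t\sum_{k:s_k<4e_t}s_k^2\lesssim W_T$. The other three series converge, which proves the bound.

For level $0$ alone, the rounds without a miss contribute at most $s_0^2T$, and Lemma 3 covers the rest. ∎

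## D Proof of Theorem 1

Take $(N',T')=(N_T,N_Td)$ in (a) and $(N',T')=(N,T)$ in (b). Lemma 5 gives $M_T\leqslant c(N'+W_T/s_0^2+s_0^2T')$ for an absolute constant $c$. Set

$$s_0^6=\min\{1,\lambda^2N'/T'\},\qquad\eta=s_0^2/(2c\lambda).$$

In (a), these depend only on $\lambda$ and $d$. When Lemma 1 is inserted into (1), the terms in $W_T$ cancel, leaving

$$\operatorname{regret}\lesssim\frac{U_T}\lambda+\frac{\lambda N'}{s_0^2}+\frac{s_0^4T'}\lambda\lesssim\frac{U_T}\lambda+\lambda N'+(\lambda T')^{1/3}N'^{2/3}.\qquad∎$$

## E Proof of Lemma 6

Let $\sigma$ be the standard deviation of $Y$. The case $\sigma=0$ is trivial. Otherwise $\Pr(Y\geqslant0)\geqslant1/\mathrm e$ and the density of $Y$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Thus $\Pr(Y\geqslant\sigma/10)\geqslant1/4$. Write $f(y)=\exp(y-500y_+^2)$.

Suppose $\sigma\leqslant1/2$. For $y\leqslant0$, we have $f(y)-1-y\leqslant y^2/2$. For $y\geqslant0$, the inequality $\mathrm e^{y-y^2/2}\leqslant1+y$ gives $f(y)-1-y\leqslant\mathrm e^{-400y^2}-1\leqslant0$. Therefore

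$$\mathbb Ef(Y)-1\leqslant\tfrac12\sigma^2-\tfrac14\big(1-\mathrm e^{-4\sigma^2}\big)\leqslant0.$$

Suppose $\sigma>1/2$. We have $f\leqslant\mathrm e^{1/2000}$ everywhere and $f\leqslant1/2$ on $[1/20,\infty)$. Hence $\mathbb Ef(Y)\leqslant\frac34\mathrm e^{1/2000}+\frac18<1$. ∎

## F Proof of Lemma 7

We use two facts from Brascamp and Lieb (1976). Linear images of log-concave distributions are log-concave. A density of the form $\mathrm e^{-\langle\theta,J\theta\rangle/2}$ times a log-concave function has covariance at most $J^{-1}$.

Every exponential tilt of $\widetilde w_t$ has this form, so $0\prec\nabla^2\Lambda_t\preceq2I$. Since $\zeta_t$ has full support, $\Lambda_t$ grows superlinearly. Thus $\Lambda_t^\star$ is finite and differentiable, the algorithm is well defined, and

$$\Lambda_t^\star(x_t)\geqslant\tfrac14\|x_t-\mathbb E_{\widetilde w_t}\zeta_t\|^2\geqslant\tfrac14r_t^2,\qquad r_t:=\|x_t-y_t\|\leqslant1 .$$

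Under $w_t$, the mean of $\zeta_t$ is $\nabla\Lambda_t(g_t)=x_t$. By Lemma 6, the normalizing constant in line 5 is at most $1$. Using $\Lambda_t(g_t)=\langle g_t,x_t\rangle-\Lambda_t^\star(x_t)$, we get

$$\mathbb E_Q\ln\frac{\widetilde w_{t+1}}{\widetilde w_t}\geqslant\Lambda_t^\star(x_t)+\langle g_t+\eta\widehat x_t^*,z_t-x_t\rangle+\eta\langle x_t^*,x_t-z_t\rangle-500\,\mathbb E_Q(Y_t)_+^2 .$$

The second term on the right is nonnegative by the optimality of $x_t$. The left sides sum to at most $\mathrm{KL}(Q\|\pi)$. Hence

$$\eta\sum_t\langle x_t^*,x_t-z_t\rangle\leqslant\mathrm{KL}(Q\|\pi)+\sum_t\Big(500\,\mathbb E_Q(Y_t)_+^2-\tfrac14r_t^2\Big).\tag{3}$$

Fix $t$. Let $u=\widehat x_t^*-x_t^*$ and $\nu=\|F_t(y_t)-F_t(z_t)\|$, so that $\|u\|\leqslant\nu+e_t$. If $u=0$, then $Y_t=0$. Otherwise put $\xi=|\langle u,\zeta_t-z_t\rangle|/\|u\|$. Write $\zeta_t-x_t=(z_t-y_t)+(y_t-x_t)+(\zeta_t-z_t)$ and apply (2) to get

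$$Y_t/\eta\leqslant-\nu^2+e_t+(\nu+e_t)(r_t+\xi)\leqslant e_t(2+\xi)+\tfrac12r_t^2+\tfrac12\xi^2 .$$

Since $\mathbb E_Q\xi^4\leqslant\mu$,

$$\mathbb E_Q(Y_t)_+^2\leqslant3\eta^2\big((8+2\sqrt\mu)e_t^2+r_t^4/4+\mu/4\big).$$

As $375\eta^2r_t^4\leqslant r_t^2/4$, substitution into (3) proves the lemma. ∎

## G Proof of Theorem 2

**The prior.** Let $h=\lceil\log_2(2T)\rceil$, and set $z_t=z_T$ for $T<t\leqslant2^h$. Attach an independent vector $\theta_I\in\mathbb R^d$ to each dyadic interval $I$ of $\{1,\dots,2^h\}$, and put $\zeta_t=\sum_{I\ni t}\theta_I$. The root vector is Gaussian, with mean a fixed point of $C$ and variance $1/d$ in every direction. Every other vector has density proportional to

$$\exp\big(-h\kappa\|\theta_I\|-h\|\theta_I\|^2/2\big),\qquad\kappa=(\tau d^2/P)^{1/5}\geqslant d .$$

If $P=0$, keep only the root and omit all terms in $\kappa$ below. Each $\zeta_t$ involves the root and $h$ other vectors. Since $1/d+h\cdot(1/h)\leqslant2$, the prior is admissible.

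**The comparison distribution.** Under $Q$, the vectors remain independent. The root is Gaussian with mean $z_1$ and variance $\sqrt{d/\tau}\leqslant1/d$ in every direction. Every other $\theta_I$ has its prior law shifted by $\Delta_I=z_{\min I}-z_{\min I'}$, where $I'$ is the parent of $I$. The shifts telescope, so $\mathbb E_Q\zeta_t=z_t$.

The root contributes at most $\frac d2+\frac d4\ln(\tau/d^3)$ to the divergence. By symmetry of the prior, a shift contributes at most $h\kappa\|\Delta_I\|+h\|\Delta_I\|^2/2\leqslant2h\kappa\|\Delta_I\|$. On each of the $h$ levels, $\sum_I\|\Delta_I\|\leqslant P$. Hence

$$\mathrm{KL}(Q\|\pi)\lesssim d\ln(\mathrm e+\tau/d^3)+h^2\kappa P .$$

**The fourth moment.** Under the prior, a non-root $\theta_I$ is rotation invariant. Its norm has a decreasing likelihood ratio with respect to the Gamma law of shape $d$ and rate $h\kappa$, so it is stochastically smaller than that law. For a unit vector $v$, this gives

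$$\mathbb E\langle v,\theta_I\rangle^4\leqslant\frac3{d(d+2)}\cdot\frac{d(d+1)(d+2)(d+3)}{(h\kappa)^4}\leqslant\frac{24d^2}{(h\kappa)^4}.$$

Independent centered variables satisfy $\mathbb E(\sum_i X_i)^4\leqslant3\big(\sum_i\sqrt{\mathbb EX_i^4}\big)^2$. So Lemma 7 applies with $\mu\lesssim d/\tau+d^2/\kappa^4$. In particular, $\mu\lesssim1$ and $\mu\tau\lesssim d+\kappa P$.

**The step size.** Take $\eta=c/\lambda$, with an absolute $c\leqslant1/40$ so small that the coefficient of $W_T$ in Lemma 7 is at most $1/(4\lambda)$. Then (1) gives

$$\operatorname{regret}\lesssim U_T/\lambda+\lambda\big(\mathrm{KL}(Q\|\pi)+\mu\tau\big).$$

Since $\kappa P=d^{2/5}\tau^{1/5}P^{4/5}$, the theorem follows. ∎

## H Proofs of Lemmas 8 and 9

From now on, the $\sigma_t$ are independent uniform signs. In unused rounds, the loss and the prediction are zero and the reference does not move.

**Lemma 8.** Replacing every function $f$ by $f(4\,\cdot)/16$ maps a problem on the ball of radius $2$ to one on $C$. It preserves smoothness, divides $P_T$ by $4$, and divides $U_T$ and the regret by $16$. So we may work on the larger ball. A lower bound for a random problem implies the same bound for one of its realizations.

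*Case $U\leqslant L^2\Gamma_i(L)$.* Take $\lambda=L$, so that $\Phi_i\leqslant2\lambda\Gamma_i(\lambda)$. For $\lfloor N\rfloor$ rounds, use $\widehat\varphi_t=0$, $\varphi_t(x)=\frac L2(x(1)-\sigma_t)^2$ and $z_t=(\sigma_t,0,\dots,0)$. Then $U_T=0$, and the expected regret is at least $L\lfloor N\rfloor/2$.

Given an $(L,S)$-instance, add to its loss in round $t$ the function

$$\psi_t(v)=\tfrac L2\big(\|v\|-1+\epsilon_t/L\big)_+^2 .$$

This is $L/2$ times the squared distance to a ball, so it is nonnegative, convex and $L$-smooth. It is deterministic and gives the player no information. At $v_t$, its gradient is $\epsilon_tv_t$ and its value is $\epsilon_t^2/(2L)$. The new problem therefore has $U_T=0$ and expected regret at least $0.6S-0.5S$.

*Case $U>L^2\Gamma_i(L)$.* By continuity, choose $\lambda>L$ with $\lambda^2\Gamma_i(\lambda)=U$. Again $\Phi_i\leqslant2\lambda\Gamma_i(\lambda)$. In the first construction above, use $\varphi_t(x)=-\lambda\sigma_tx(1)$ instead. Then $U_T\leqslant\lambda^2N\leqslant U$, and the expected regret is $\lambda\lfloor N\rfloor$.

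Given a $(\lambda,S)$-instance, multiply its losses and predictions by $\min\{1,\sqrt{U/(\lambda S)}\}$. Then $U_T\leqslant U$, and the expected regret is at least

$$0.6\min\big\{S,\sqrt{S\lambda\Gamma_i(\lambda)}\big\}\geqslant0.6\min\{S,\lambda\Gamma_i(\lambda)\}.\qquad∎$$

**Lemma 9.** Let $k=\lfloor n/3\rfloor\geqslant\lambda^2$. Use coordinates $p\in\mathbb R^k$ and $v\in\mathbb R^{k+1}$, and ignore the others.

A maximal $1/2$-separated subset of the unit ball of $\mathbb R^k$ has at least $2^k$ points, by volume. Lifting them to a hemisphere gives unit vectors $c_\sigma\in\mathbb R^{k+1}$, indexed by $\sigma\in\{\pm1\}^k$, with $\langle c_\sigma,c_{\sigma'}\rangle\leqslant7/8$ for $\sigma\neq\sigma'$.

Set $a=(\lambda^2/k)^{1/3}\in[1/k,1]$, $\epsilon=a/64$ and $s=\sqrt a/4096$. For $t\leqslant k$, let $1_t$ be the $t$-th basis vector and define

$$z_\sigma=(\sigma/\sqrt k,\,c_\sigma),\qquad g_{t,\sigma}=(-s\sigma_t1_t,\,\epsilon c_\sigma),\qquad K_t=\operatorname{conv}\{z_\sigma-g_{t,\sigma}:\sigma\in\{\pm1\}^k\}.$$

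The prediction $\widehat\varphi_t=\frac12\operatorname{dist}(\cdot,K_t)^2$ is deterministic, convex and $1$-smooth. For $\sigma'\neq\sigma$,

$$\begin{aligned}\big\langle g_{t,\sigma},(z_\sigma-g_{t,\sigma})-(z_{\sigma'}-g_{t,\sigma'})\big\rangle&=(\epsilon-\epsilon^2)\big(1-\langle c_\sigma,c_{\sigma'}\rangle\big)-\big(s/\sqrt k+s^2\big)(1-\sigma_t\sigma_t')\\&\geqslant\epsilon/16-\epsilon/32-\epsilon/32=0 .\end{aligned}$$

Thus $\Pi_{K_t}(z_\sigma)=z_\sigma-g_{t,\sigma}$, which means that $\nabla\widehat\varphi_t(z_\sigma)=g_{t,\sigma}$ for every $\sigma$.

Draw $\sigma$ uniformly. Use the losses $\varphi_t(p,v)=-s\sigma_tp(t)$ and the reference $z_\sigma$. The player's expected loss is zero, so the expected regret is $s\sqrt k=(\lambda k)^{1/3}/4096$. The total squared error is $k\epsilon^2=\lambda s\sqrt k$.

Concatenate $\lfloor N\rfloor$ independent copies. This takes at most $T$ rounds and path length at most $4P$, and gives $S=\lfloor N\rfloor s\sqrt k$. ∎

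## I Proof of Lemma 10

**Losses.** Let $p\in\mathbb R^j$ and $v\in\mathbb R^{d'}$, where $d'=d-j\geqslant d/2$. Draw $c$ uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$, independently of the signs. There are $B$ phases. In phase $l$, set

$$\omega=r_l/\sqrt j,\qquad m=\lfloor\lambda^2/\omega^4\rfloor,\qquad s=\omega/400,\qquad\epsilon=\omega^2/20,\qquad\vartheta_l=\omega^2\sqrt m\in[\lambda/\sqrt2,\lambda].$$

The phase has $jm\leqslant\lambda^2j^3r_l^{-4}$ rounds, so all phases fit into $T$ rounds. An index $i_t$ cycles $m$ times through $1,\dots,j$, and the loss is $\varphi_t(p,v)=-s\sigma_tp(i_t)$.

**References.** Let $\Delta_l\in\{\pm\omega\}^j$ have in coordinate $i$ the sign of the sum of those $\sigma_t$ in phase $l$ with $i_t=i$. Ties count as positive.

- In case (i), the reference in phase $l$ is $(\Delta_l,c)$, and we put $\bar p=0$. The path length is at most $2r(B-1)\leqslant2P$.
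- In case (ii), the reference is $(\sum_{l'=1}^B\Delta_{l'},c)$ throughout, and in phase $l$ we put $\bar p=\sum_{l'<l}\Delta_{l'}$.

In both cases $\|p_t\|\leqslant1$ and $\|p_t-\bar p\|_\infty\leqslant2\omega$. Also, $p_t-\Delta_l$ is independent of the signs of phase $l$.

Put $S=\frac j{400}\sum_l\vartheta_l\gtrsim\lambda jB$. By Khintchine's inequality, a sum of $m$ signs has expected absolute value at least $\sqrt{m/2}$. So the expected loss of the reference in phase $l$ is at most $-s\omega j\sqrt{m/2}$, and its expected total loss is at most $-S/\sqrt2$. Moreover,

$$\sum_t\epsilon_t^2=\frac j{400}\sum_l\vartheta_l^2\leqslant\lambda S.$$

**Predictions.** With $i=i_t$, define

$$f_t^0(p,v)=s|p(i)-\bar p(i)|+\epsilon(\|v\|-2)_+,$$

$$f_t^1(p,v)=-s\sigma_t\big(p(i)-\bar p(i)\big)+\epsilon\big(\langle v,c\rangle-\tfrac12\big).$$

Both are convex and $\omega/4$-Lipschitz. Let $\widehat\varphi_t$ be the Moreau envelope of their maximum,

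$$\widehat\varphi_t(x)=\min_{x'}\Big\{\max\{f_t^0(x'),f_t^1(x')\}+\tfrac12\|x-x'\|^2\Big\}.$$

It is convex and $1$-smooth. The minimizer lies within $\omega/4$ of $x$. Hence the value and gradient at $x$ depend only on the maximum restricted to the ball of radius $\omega/4$ around $x$. This use of local smoothing follows Guzmán and Nemirovski (2015).

On that ball around $z_t$,

$$f_t^1-f_t^0\geqslant\frac\epsilon4-2s\cdot\frac{9\omega}4=\omega^2\Big(\frac1{80}-\frac9{800}\Big)>0 .$$

Therefore $\nabla\widehat\varphi_t(z_t)=\nabla f_t^1=\nabla\varphi_t+(0,\epsilon c)$, as required.

**The player's loss.** Let $\Pi$ be the projection onto the ball of radius $2$ in $\mathbb R^{d'}$. Call a query $(p,v)$ *blind* if $\langle\Pi v,c\rangle\leqslant1/4$. At any point $(p',v')$ within $1/4$ of a blind query,

$$\langle v',c\rangle\leqslant\langle\Pi v',c\rangle+(\|v'\|-2)_+\leqslant\tfrac12+(\|v'\|-2)_+,$$

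so $f_t^1\leqslant f_t^0$ there. A blind query thus receives the answer that the envelope of $f_t^0$ would give.

Consider an auxiliary run, with the same signs and the same internal randomness, in which all queries are answered by the envelope of $f_t^0$. In this run $x_t$ is independent of $\sigma_t$, so the player's expected loss is zero.

The auxiliary run is also independent of $c$. By Hoeffding's inequality, each of its queries fails to be blind with probability at most $\mathrm e^{-d'/128}$. So the real and auxiliary runs coincide except with probability at most $qT\mathrm e^{-d/256}\leqslant1/(100T)$.

The total losses of the two runs always differ by at most $T/100$. The player's real expected loss is therefore at least $-10^{-4}$. Since $S\geqslant1/(400\sqrt2)$, the expected regret is at least $S/\sqrt2-10^{-4}\geqslant0.6S$. ∎

## J Proof of Theorem 3

**Upper bounds.** Take the minimizing $\lambda$. For (a), use the better of the two algorithms in Theorem 1.

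For (b), if $\tau>Nd^3$, use the better of Theorem 1(b) and Theorem 2. The logarithmic factor multiplies only a term that vanishes when $P=0$.

If $\tau\leqslant Nd^3$, Theorem 1(b) suffices without any logarithm, because the first entry of the minimum in $\Gamma_1$ is at most a constant times the second. Indeed, $N^{2/3}\tau^{1/3}\leqslant2d$ when $P\leqslant1$. When $P>1$,

$$N^{2/3}\tau^{1/3}\leqslant d^{2/5}\tau^{1/5}N^{4/5}\leqslant2d^{2/5}\tau^{1/5}P^{4/5}.$$

**Lower bounds.** Take $\lambda$ from Lemma 8. It suffices to show that either $\Gamma_i(\lambda)\lesssim N$, or there is a $(\lambda,S)$-instance with $S\gtrsim\lambda(\Gamma_i(\lambda)-N)$.

For (a), the first alternative holds if $\min\{d,T/N\}<6\lambda^2$. Otherwise Lemma 9 gives the second. All predictions used here are deterministic, so revealing them in advance does not help the player.

For (b), the first alternative holds if $\tau<N$. Otherwise apply Lemma 10(i) with

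$$r=1,\qquad B=\lfloor N\rfloor,\qquad j=\big\lfloor\min\{d/2,(\tau/N)^{1/3}\}\big\rfloor.$$

This gives $S\gtrsim\lambda\min\{Nd,N^{2/3}\tau^{1/3}\}$, which settles the case $\tau\leqslant Nd^3$.

If $\tau>Nd^3$, the same instance gives $S\gtrsim\lambda d$. Take $j=\lfloor d/2\rfloor$ and consider two more choices, each used only if $B\geqslant1$.

- In Lemma 10(ii), take $B=\lfloor\log_{16}(\tau/d^3)\rfloor$. Then $j^3\sum_l16^l\leqslant\tau$, and $S\gtrsim\lambda dB$.
- In Lemma 10(i), for $P>0$, take $r=(Pd^3/\tau)^{1/5}\leqslant1$ and $B=\lfloor P/r\rfloor$. Then $j^3Br^{-4}\leqslant d^3P/r^5=\tau$, and $S\gtrsim\lambda d\lfloor P/r\rfloor$.

Since $dP/r=d^{2/5}\tau^{1/5}P^{4/5}$, the best of the three instances has

$$S\gtrsim\lambda\big(d\ln(\mathrm e+\tau/d^3)+d^{2/5}\tau^{1/5}P^{4/5}\big)\geqslant\lambda(\Gamma_1(\lambda)-N).\qquad∎$$

## K A Counterexample

Smooth predictions alone do not permit a bound in $U_T$. On $[-1,1]$, take

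$$\widehat\varphi_t(x)=x^2/2,\qquad\varphi_t(x)=|x-\sigma_t(1-1/T)|.$$

At $z=\pm1$, both derivatives equal $z$. So the constant reference $z=\operatorname{sign}\sum_t\sigma_t$, with ties counted as positive, has $U_T=P_T=0$.

Every player has $\mathbb E\varphi_t(x_t)\geqslant1-1/T$, while $\varphi_t(z)=1-\sigma_tz(1-1/T)$. The expected regret is therefore at least $(1-1/T)\sqrt{T/2}-1$, the same order as without predictions.
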